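# The Number of Groups in the Projection of a Random Vector Onto the Ordered Weighted $\ell_1$ Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting onto the ordered weighted $\ell_1$ (OWL) norm ball ties the coordinates of a vector into groups of equal magnitude. We study the distribution of the number of groups when the vector is random. If the vector is uniform on the unit OWL sphere in $\mathbf R^n$ and the ball has radius $\varepsilon<1$, this number is exactly $1+\mathrm{Binomial}(n-1,\varepsilon)$, whatever the weights. For a standard Gaussian vector, successive groups reduce the squared distance to the ball by amounts that are dominated by independent $\chi^2_2$ variables. This bound is asymptotically exact for the first $o(\log n)$ groups, uniformly over all weights. For independent entries with a smooth density, we prove a central limit theorem with an explicit variance.

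## 1 Introduction

The OWL norm [4, 22] and its special case OSCAR [5] are used in regression because they give different features coefficients of exactly equal magnitude. The simplest problem in which this happens is the projection
$$
\underset{x\in\mathbf R^n}{\text{minimize}}\ \ \tfrac12\|x-z\|^2\qquad\text{subject to: }\ \Omega_w(x)\le\varepsilon, \tag{1.1}
$$
where $\Omega_w$ is the OWL norm with weights $w$. Davis [8] solved (1.1) in $O(n\log n)$ operations by repeatedly coarsening a partition of the coordinates and averaging $w$ over its groups.

We ask how many groups are left at the end. More precisely, let $K$ be the number of distinct nonzero magnitudes in the solution. This is the size of the fitted model, and for $z$ outside the ball, $K-1$ is Stein's estimate of its degrees of freedom (cf. [16]). What is the distribution of $K$ when $z$ is random? One expects a complicated answer, because a tie between two coordinates depends on all of the data and all of the weights. We show that for a natural random input the answer does not depend on the weights at all.

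**Related work.** Later work on (1.1) has produced faster solvers and described the Jacobian of the projection [13]. For penalized OWL regression, also called SLOPE, the paper [19] bounds the number of groups by the rank of the design, and [11] studies limiting patterns in fixed dimension. In high dimension, the proximal map is close to a scalar function $\eta$ applied to each coordinate [12], and the number of groups is described to first order by $n\,\mathbb E\eta'$ [6, 12]. Second order Stein formulas bound the variance of such divergences [3]. To our knowledge, neither an exact law nor a fluctuation limit was known for general weights.

The closest fluctuation result comes from statistical physics. Sticky gravitating particles merge by the same rule as the coordinates in (1.1) when the weights form an arithmetic progression. For uniform initial positions, or i.i.d. initial gaps, Vysotsky [21] proved a functional central limit theorem for the number of clusters, without a closed form for its covariance. For the $\ell_1$ norm, the first knots of the solution path are described by the exponential limit of the covariance test [14]. Exact conditional laws are known for the first knot of a general norm [20] and for the knots of least angle regression [1].

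**Contributions.** We prove three results.

1. If the density of $z$ is a function of an OWL norm, we find the exact law of the whole solution path (Theorem 3.1). When that norm is $\Omega_w$, the variable $K-1$ is binomial given $\Omega_w(z)$.
2. If $z$ is standard Gaussian, the decreases in squared distance between successive knots are dominated by independent $\chi_2^2$ variables, for every $n$ and $w$. The first $m$ decreases are within $O(m/\log n)$ of these variables in total variation, uniformly in $w$ (Theorem 3.2). This extends the orthogonal design limit of [14] to all OWL norms.
3. If $z$ has i.i.d. entries with a smooth density and the weights follow a fixed profile, we find the limit law of $K$ at scale $\sqrt n$. Under strict complementarity it is normal, with an explicit variance (Theorem 3.3).

**Organization.** Section 2 sets up notation for chains of partitions. Section 3 triangulates the cone of sorted vectors (Proposition 3.1) and presents the three theorems. Section 4 evaluates the limiting mean and variance for Gaussian inputs. The longer proofs and an example are in the appendices.

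## 2 Basic Properties and Definitions

Let $\mathcal T:=\{x\in\mathbf R^n\mid x_1\ge\dots\ge x_n\ge0\}$. For $x\in\mathbf R^n$, let $x^\downarrow\in\mathcal T$ be the vector of its sorted magnitudes.

**Definition 2.1.** For $w\in\mathcal T\setminus\{0\}$, the OWL norm is $\Omega_w(x):=\langle w,x^\downarrow\rangle$. We write $P_\varepsilon$ for the Euclidean projection onto $\{x\mid\Omega_w(x)\le\varepsilon\}$. The *number of groups* $K(z,\varepsilon)$ is the number of distinct nonzero entries of $P_\varepsilon(z)^\downarrow$.

The weights may have ties and zeros.

### 2.1 Reduction to Sorted Vectors

The ball is invariant under signed permutations, so $P_\varepsilon$ commutes with them and $K(z,\varepsilon)=K(z^\downarrow,\varepsilon)$. If $z$ has a density that is invariant under signed permutations, the density of $z^\downarrow$ on $\mathcal T$ is a constant multiple of it.

For $z\in\mathcal T$ with $\Omega_w(z)>\varepsilon>0$, the optimality conditions in [8] say that
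$$
P_\varepsilon(z)=P_{\mathcal T}(z-\lambda w)\quad\text{and}\quad\langle w,P_\varepsilon(z)\rangle=\varepsilon\qquad\text{for some }\lambda>0, \tag{2.1}
$$
where $P_{\mathcal T}$ is the projection onto $\mathcal T$.

### 2.2 Chains of Partitions

Let $\Delta_ix:=x_i-x_{i+1}$, where $x_{n+1}:=0$. We encode a partition by the set $S\subseteq\{1,\dots,n\}$ of right endpoints of its nonzero groups. Let
$$
L_S:=\{x\mid\Delta_ix=0\text{ for all }i\notin S\},
$$
and let $y_S$ be the orthogonal projection of $y$ onto $L_S$. Thus $y_S$ is obtained by averaging $y$ over each group and setting the entries after $\max S$ to zero. If $S\ne\emptyset$, then $w_S\in\mathcal T\setminus\{0\}$. Since $y_S$ is an average of signed permutations of $y$,
$$
\langle w_S,y\rangle=\langle w,y_S\rangle\le\Omega_w(y_S)\le\Omega_w(y)\qquad\text{for all }y\in\mathbf R^n. \tag{2.2}
$$

A permutation $\pi$ of $\{1,\dots,n\}$ defines a chain of sets and averaged weights:
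$$
S_k:=\{\pi_1,\dots,\pi_k\},\qquad w^k:=w_{S_k}.
$$
We have $\Delta_{\pi_i}w^k=0$ for $i>k$, and the map $x\mapsto(\Delta_ix)_i$ has determinant one. Therefore
$$
|\det(w^1,\dots,w^n)|=\prod_{k=1}^n\Delta_{\pi_k}w^k. \tag{2.3}
$$
We call $\pi$ *admissible* if this product is positive. Because the spaces $L_{S_k}$ are nested,
$$
(w^j)_{S_k}=w^k\quad\text{and}\quad\langle w^j,w^k\rangle=\|w^k\|^2\qquad\text{for }j\ge k. \tag{2.4}
$$

## 3 The Number of Groups

It is known that groups only merge as the ball shrinks [2, 8], and that paths of this type yield orthogonal decompositions [7]. We use this structure as a system of coordinates on $\mathcal T$.

**Proposition 3.1 (Triangulation).** *The open cones*
$$
C_\pi:=\Big\{\sum_{k=1}^n t_kw^k\ \Big|\ t_1,\dots,t_n>0\Big\},\qquad\pi\text{ admissible},
$$
*are disjoint, and the union of their closures is $\mathcal T$. For $z=\sum_kt_kw^k\in C_\pi$, define the knots and their radii by*
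$$
x^k:=\sum_{j\le k}t_jw^j,\qquad\varepsilon_k:=\Omega_w(x^k),\qquad 0\le k\le n.
$$
*If $\varepsilon_{k-1}<\varepsilon\le\varepsilon_k$, then $P_\varepsilon(z)$ lies on the segment from $x^{k-1}$ to $x^k$, and $K(z,\varepsilon)=k$.*

*Proof.* Let $z\in C_\pi$ and $x:=x^{k-1}+sw^k$ with $0<s\le t_k$. Then $x\in\mathcal T\cap L_{S_k}$, and admissibility gives $\{i\mid\Delta_ix>0\}=S_k$. As $s$ varies, $\Omega_w(x)=\langle w,x\rangle$ runs through $(\varepsilon_{k-1},\varepsilon_k]$.

The vector $z-x$ is a nonnegative combination of $w^k,\dots,w^n$. For $j\ge k$ we have $\langle w^j,x\rangle=\Omega_w(x)$. By (2.2), it follows that $\langle z-x,y-x\rangle\le0$ whenever $\Omega_w(y)\le\Omega_w(x)$. Hence $x=P_{\Omega_w(x)}(z)$, which proves the last assertion. It also shows that $z$ determines every $S_k$, so the cones are disjoint.

Now let $z\in\mathcal T$ be arbitrary, and start from $x^n:=z$ and $S_n:=\{1,\dots,n\}$. Given $x^k\in\mathcal T\cap L_{S_k}$, set
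$$
t_k:=\min\Big\{\frac{\Delta_ix^k}{\Delta_iw_{S_k}}\ \Big|\ \Delta_iw_{S_k}>0\Big\}.
$$
Let $\pi_k$ attain the minimum, and put $S_{k-1}:=S_k\setminus\{\pi_k\}$. Then $x^{k-1}:=x^k-t_kw_{S_k}$ belongs to $\mathcal T\cap L_{S_{k-1}}$. We finish with $x^0=0$ and an admissible $\pi$ such that $z\in\overline{C_\pi}$. ∎

We record two consequences. First, if $z\in\mathcal T$, then both $P_\varepsilon(z)$ and $z-P_\varepsilon(z)$ lie in $\mathcal T$. Second, on the open subset of $C_\pi$ where $\varepsilon_{k-1}<\varepsilon<\varepsilon_k$, equation (2.4) gives
$$
P_\varepsilon(z)=z_{S_k}-\frac{\langle z,w^k\rangle-\varepsilon}{\|w^k\|^2}\,w^k .
$$
Thus $\nabla P_\varepsilon$ is almost everywhere an orthogonal projector, and
$$
\operatorname{div}P_\varepsilon(z)=K(z,\varepsilon)-1\qquad\text{for almost every }z\text{ with }\Omega_w(z)>\varepsilon. \tag{3.1}
$$

For a random vector $z$ with a density, the symbols $\pi$, $t_k$, $x^k$, and $\varepsilon_k$ will refer to $z^\downarrow$.

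**Theorem 3.1 (The Binomial Law).** *Let $w,c\in\mathcal T\setminus\{0\}$, and suppose that the density of $z$ is a function of $\Omega_c(z)$.*

1. *The ratios $\Omega_c(x^k)/\Omega_c(z)$, $1\le k<n$, are distributed as the order statistics of $n-1$ independent uniform variables on $(0,1)$. The vector of ratios, $\Omega_c(z)$, and $\pi$ are mutually independent.*
2. *The sequence $S_n\supset S_{n-1}\supset\cdots$ is a Markov chain. It deletes $i$ from $S$ with probability*
$$
\frac{(c_1+\dots+c_i)\,\Delta_iw_S}{\langle c,w_S\rangle}.
$$
3. *If $c=w$, then conditionally on $\Omega_w(z)=R>\varepsilon>0$,*
$$
K(z,\varepsilon)\sim1+\mathrm{Binomial}(n-1,\varepsilon/R).
$$

*Proof.* Write the density as $h(\Omega_c(z))$. Put $y_k:=t_k\langle c,w^k\rangle$, so that $\Omega_c(x^k)=y_1+\dots+y_k$. By Proposition 3.1 and (2.3), the joint density of $(\pi,y)$ is proportional to
$$
h(y_1+\dots+y_n)\prod_{k=1}^n\frac{\Delta_{\pi_k}w^k}{\langle c,w^k\rangle},\qquad y\in(0,\infty)^n. \tag{3.2}
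$$
Hence $\pi$ and $y$ are independent. Moreover, $y/\sum_ky_k$ is uniform on the simplex and independent of $\sum_ky_k$. This proves Part 1.

The probabilities in Part 2 add up to one, by summation by parts. Their product along the chain of $\pi$ is the product in (3.2) times $\prod_i(c_1+\dots+c_i)$, and this last factor does not depend on $\pi$. This proves Part 2.

Finally, $K(z,\varepsilon)=1+\#\{1\le k<n\mid\varepsilon_k<\varepsilon\}$. When $c=w$, Part 1 shows that this count is binomial. ∎

The OWL sphere is a union of congruent copies of the simplex $\{z\in\mathcal T\mid\langle w,z\rangle=R\}$. Part 3 therefore applies to the uniform distribution on the sphere. The choices $c=(1,\dots,1)$ and $c=(1,0,\dots,0)$ in (3.2) give exact laws for two i.i.d. inputs.

**Corollary 3.1.** *Let $w\in\mathcal T\setminus\{0\}$.*

1. *If the $z_i$ are independent with density $\frac12e^{-|a|}$, then $\|x^1\|_1,\dots,\|x^n\|_1$ are the first $n$ points of a Poisson process of rate one.*
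2. *If the $z_i$ are independent and uniform on $[-1,1]$, then $\|x^1\|_\infty,\dots,\|x^n\|_\infty$ are the order statistics of $n$ independent uniform variables on $(0,1)$.*

For constant $w$, Part 1 is Rényi's representation of exponential order statistics [18].

For Gaussian input, the appropriate way to measure progress along the path is by squared distance. Define
$$
D_k:=\tfrac12\|z^\downarrow-x^{k-1}\|^2-\tfrac12\|z^\downarrow-x^k\|^2.
$$
This is the decrease in the optimal value of (1.1) over the radii at which there are exactly $k$ groups.

**Theorem 3.2 (Gaussian Knots).** *Let $z\sim N(0,I_n)$ and $w\in\mathcal T\setminus\{0\}$. Let $E_1,\dots,E_n$ be independent standard exponential variables.*

1. *For every bounded, coordinatewise nondecreasing Borel function $g$,*
$$
\mathbb E\,g(D_1,\dots,D_n)\le\mathbb E\,g(E_1,\dots,E_n).
$$
2. *There is an absolute constant $C$ such that, for $n\ge2$ and $1\le m\le n$,*
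$$
d_{\mathrm{TV}}\big((D_1,\dots,D_m),(E_1,\dots,E_m)\big)\le\frac{Cm}{\log n}.
$$

*Proof.* Let $\lambda_k:=t_k+\dots+t_n$ and $\lambda_{n+1}:=0$. By (2.4), $\langle z^\downarrow-x^k,w^k\rangle=\lambda_{k+1}\|w^k\|^2$. Therefore
$$
D_k=\tfrac12\|w^k\|^2(\lambda_k^2-\lambda_{k+1}^2),\qquad\lambda_k^2=2\sum_{j\ge k}\frac{D_j}{\|w^j\|^2}. \tag{3.3}
$$
For fixed $\pi$, the map $t\mapsto D$ is a triangular diffeomorphism of $(0,\infty)^n$ with Jacobian $\prod_k\lambda_k\|w^k\|^2$. In addition, $\sum_kD_k=\|z\|^2/2$. Thus, given $\pi$, the density of $D$ is proportional to
$$
e^{-(D_1+\dots+D_n)}\prod_{k=1}^n\lambda_k^{-1}. \tag{3.4}
$$
By (3.3), the product is nonincreasing in every $D_j$. Harris's inequality [10] states that a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance. This proves Part 1. For Part 2, see Appendix A. ∎

In particular, $\|z\|^2-\|z^\downarrow-x^m\|^2$ is stochastically dominated by $\chi^2_{2m}$. Comparing it with that distribution gives a test for pure noise that is valid for every $n$, $m$, and $w$. The test has asymptotically exact level when $m=o(\log n)$.

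We now turn to radii of order $n$. For functions on $(0,1)$, the bracket $\langle\cdot,\cdot\rangle$ denotes the integral of the product.

**Assumption 3.1.**

1. The $z_i$ are independent with density $e^{-V}$. The function $V$ is even and $C^2$, $V''$ is bounded, and $\liminf_{a\to\infty}V'(a)>0$. We set $Z:=|z_1|$ and $\psi:=V'$, and define $q$ by $\mathbb P(Z>q(t))=t$.
2. There is a nonincreasing $\omega\ge0$ in $L^p(0,1)$, for some $2<p<\infty$, such that the weights $w=w(n)\in\mathcal T$ satisfy
$$
\sum_{i=1}^n\Big(w_i-n\int_{(i-1)/n}^{i/n}\omega\Big)^2\to0.
$$
3. The radius is $n\varepsilon$, where $0<\varepsilon<\langle q,\omega\rangle$ is fixed.

Part 1 covers Gaussian noise, with or without an added bounded symmetric i.i.d. signal. Part 2 covers the OSCAR weights $w_i=\mu_1+\mu_2(n-i)/n$ and the Benjamini–Hochberg weights $w_i=\Phi^{-1}(1-\alpha i/(2n))$ of [4].

Let $M\subset L^2(0,1)$ be the cone of nonnegative nonincreasing functions, and let $\Pi$ be the projection onto $M$. Let $\chi$ be the projection of $q$ onto $\{g\in M\mid\langle g,\omega\rangle\le\varepsilon\}$. As in (2.1),
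$$
\chi=\Pi(q-\lambda\omega),\qquad\langle\chi,\omega\rangle=\varepsilon,\qquad\lambda=\langle\chi,q-\chi\rangle/\varepsilon>0.
$$
Define an odd function $\eta$ by $\eta(q(t))=\chi(t)$. This is the scalar function of [12]. It is nondecreasing and $1$-Lipschitz (Lemma B.2).

A *plateau* is a maximal open interval on which $\chi$ is constant. The multiplier of the ordering constraints is
$$
v(t):=\int_0^t(\chi-q+\lambda\omega)\ge0 .
$$
We say that *strict complementarity* holds if $v>0$ on every plateau, and also $v(1)>0$ when $\chi$ vanishes on a plateau.

For a function $g$, let $\bar g$ be obtained by averaging $g$ over each plateau and setting it to zero where $\chi=0$. Define $\xi$ on $(0,\infty)$ by
$$
\xi\circ q:=\overline{\psi\circ q}-\frac{\langle\psi\circ q,\bar\omega\rangle}{\|\bar\omega\|_2^2}\,\bar\omega .
$$

**Theorem 3.3 (Central Limit Theorem).** *Under Assumption 3.1, let $\kappa:=\mathbb E\,\eta'(Z)$. Then*
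$$
\frac{K(z,n\varepsilon)-n\kappa}{\sqrt n}
$$
*converges in distribution to the variable in (B.6). Under strict complementarity, the limit is centered normal with variance*
$$
\mathbb E\big[\eta'(Z)(1-\eta'(Z))\big]+\operatorname{Var}\Big(\eta'(Z)+\int_0^Z\big(\xi(a)-\eta'(a)\psi(a)\big)\,da\Big). \tag{3.5}
$$

*Proof.* See Appendix B. ∎

The first term in (3.5) is the variance one would obtain if coordinate $i$ started a new group independently with probability $\eta'(z_i)$. It is the counterpart of the binomial variance in Theorem 3.1. The second term comes from fluctuations of the empirical distribution of the input.

## 4 Explicit Results for Gaussian Inputs

Let $z\sim N(0,I_n)$, so that $\psi(a)=a$. Let $F$ and $f$ be the distribution function and density of $Z$. Let $\theta:=\varepsilon/\langle q,\omega\rangle\in(0,1)$, which is the limiting ratio of the radius to $\Omega_w(z)$.

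### 4.1 Gaussian Quantile Weights

Take $\omega=q$, which corresponds to the Benjamini–Hochberg weights with $\alpha=1$. Then $\eta(a)=\theta a$, there are no plateaus, and $\xi=0$. Formula (3.5) becomes $\theta(1-\theta)+\operatorname{Var}(\theta Z^2/2)$. Hence
$$
\frac{K-n\theta}{\sqrt n}\Rightarrow N\Big(0,\ \theta-\frac{\theta^2}{2}\Big).
$$

### 4.2 OSCAR Weights

Take $w_i=(n-i)/n$, so that $\omega(t)=1-t$, and suppose that $\theta\ge1-\pi/(3\sqrt2)\approx0.26$. Put $H(a):=aF(a)+f(a)$, so that $H'=F$. Integration by parts with $f'(a)=-af(a)$ gives
$$
\mathbb E[ZF(Z)]=\mathbb Ef(Z)=\frac1{\sqrt\pi},\qquad\mathbb Ef(Z)^2=\frac{2}{\sqrt3\,\pi},
$$
$$
\operatorname{Cov}(f(Z),H(Z))=\frac{\sqrt3-2}{\pi},\qquad\operatorname{Var}H(Z)=\frac13-\frac{4-2\sqrt3}{\pi}.
$$

Let $\lambda:=3(1-\theta)/\sqrt\pi$. Then $\langle q-\lambda\omega,\omega\rangle=\varepsilon$. The restriction on $\theta$ says that $\lambda f(0)\le1$, so $a-\lambda F(a)$ is strictly increasing. It is therefore equal to $\eta(a)$, there are no plateaus, and $\xi(a)=a-3F(a)/\sqrt\pi$.

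Up to an additive constant, the variable in the second term of (3.5) is $-2\lambda f(Z)-3H(Z)/\sqrt\pi$. Substituting the moments above, we obtain
$$
\frac{K-n\big(1-\frac3\pi(1-\theta)\big)}{\sqrt n}\Rightarrow N\big(0,\ b-(4-2\sqrt3)\,b^2\big),\qquad b:=\frac3\pi(2-\theta).
$$
For example, halving the OSCAR norm of a Gaussian vector leaves about $0.523\,n$ groups, with a limiting standard deviation of about $0.577\sqrt n$. For a uniform point of the OSCAR sphere, Theorem 3.1 gives $0.5\,n$ and $0.5\sqrt n$.

## 5 Conclusion

The averaged weight vectors that drive the algorithm of [8] triangulate the cone of sorted vectors. In the resulting coordinates, the number of groups has an exact binomial law, and the first Gaussian knots have a limit law that does not depend on the weights. A binomial term also appears in the central limit theorem for i.i.d. inputs. All of these results concern the projection problem (1.1). We have not treated regression with a general design matrix.

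# Appendix

## A Proof of Part 2 of Theorem 3.2

By increasing $C$, we may assume that $n$ is large and $m\le\log n$. In this section we write $z$ for $z^\downarrow$.

Condition on $\pi$ and $D_{m+1},\dots,D_n$. This fixes $\Lambda:=\lambda_{m+1}$. By (3.4), the conditional density of $(D_1,\dots,D_m)$ with respect to the product exponential law is proportional to
$$
\Theta:=\prod_{k\le m}\frac{\Lambda}{\lambda_k}\in(0,1].
$$
The normalized density is at least $\Theta$. Hence the conditional total variation distance is at most the integral of $1-\Theta$ under the exponential law. By (3.3),
$$
1-\Theta\le\frac12\sum_{k\le m}\log\frac{\lambda_k^2}{\Lambda^2}\le\sum_{j\le m}\frac{jD_j}{\Lambda^2\|w^j\|^2}.
$$
Integrating, and then averaging over the conditioning, gives
$$
d_{\mathrm{TV}}\le\mathbb E\min\Big\{1,\ \sum_{j\le m}\frac{j}{\Lambda^2\|w^j\|^2}\Big\}. \tag{A.1}
$$

It remains to bound the denominators uniformly in $w$. Consider the event
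$$
z_{\lceil\sqrt n\rceil}^2\ge\tfrac12\log n,\qquad\sum_{i}z_i\ge\frac n2,\qquad\sum_{k\le m}D_k\le\tfrac18\log n .
$$
A standard normal variable has mean magnitude $\sqrt{2/\pi}>1/2$, and its square exceeds $\frac12\log n$ with probability $n^{-1/4+o(1)}$. By Chebyshev's inequality, the first two conditions fail with probability $O(n^{-1/2})$. By Part 1 and Markov's inequality, the third fails with probability at most $8m/\log n$.

Suppose that the event occurs. Let $j\le m$ and $s:=\max S_j\ge j$. The indicator of $\{1,\dots,s\}$ belongs to $L_{S_j}$, so
$$
\|z_{S_j}\|^2\ge\frac{(z_1+\dots+z_s)^2}{s}\ge\frac j2\log n. \tag{A.2}
$$
For $s\le\sqrt n$, the last inequality follows from the first condition. For $s>\sqrt n$, the second condition gives the lower bound $s/4>\sqrt n/4$, which suffices because $j\le\log n$.

With $w^0:=0$, we have $z_{S_j}=\sum_{i\le j}\lambda_i(w^i-w^{i-1})$, and the summands are orthogonal by (2.4). Thus $\|z_{S_j}\|\le\lambda_1\|w^j\|$. Since $\|w^k\|\ge\|w^1\|$, equations (3.3) and (A.2) give
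$$
\frac{\Lambda^2}{\lambda_1^2}\ge1-\frac{2\sum_{k\le m}D_k}{\lambda_1^2\|w^1\|^2}\ge\frac12 .
$$
Therefore $\Lambda^2\|w^j\|^2\ge(j/4)\log n$, and the sum in (A.1) is at most $4m/\log n$. Altogether, $d_{\mathrm{TV}}\le12m/\log n+O(n^{-1/2})$. ∎

## B Proof of Theorem 3.3

Let $r:=p/(p-1)\in(1,2)$. We identify a vector in $\mathbf R^n$ with the step function that takes its $i$-th entry on the cell $((i-1)/n,i/n]$. Let $q_n$, $\omega_n$, and $\chi_n$ correspond to $z^\downarrow$, $w$, and $P_{n\varepsilon}(z^\downarrow)$, and put $G_n:=\sqrt n(q_n-q)$.

Let $\mathbb B$ be the centered Gaussian process, indexed by functions of $Z$, with covariance $\operatorname{Cov}(\varphi_1(Z),\varphi_2(Z))$. Set
$$
G(t):=|q'(t)|\,\mathbb B\big(1_{(q(t),\infty)}\big).
$$

**Lemma B.1 (Quantiles).** *We have $\mathbb E\|G_n\|_2^2=O(\log n)$. For every bounded Borel function $\varphi$,*
$$
\Big(G_n,\ \frac1{\sqrt n}\sum_i\big(\varphi(|z_i|)-\mathbb E\varphi(Z)\big)\Big)\Rightarrow\big(G,\mathbb B(\varphi)\big)\quad\text{in }L^r\times\mathbf R .
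$$

*Proof.* By Assumption 3.1, the hazard rate of $Z$ is bounded below, so $|q'(t)|\le C/t$. Thus $q(t)$ is a Lipschitz function of $\log(1/t)$, and
$$
|q_n(t)-q(t)|\le C\,\big|X_{\lceil nt\rceil}-\log(1/t)\big|,
$$
where $X_i$ is the $i$-th largest of $n$ independent standard exponential variables. The mean of $X_i$ is $\sum_{j=i}^n1/j$ and its variance is $\sum_{j=i}^n1/j^2$ [18]. Hence $\mathbb EG_n(t)^2\le C/t$ for $t\ge1/n$, and $\mathbb EG_n(t)^2\le Cn(1+\log^2(nt))\le C'/t$ for $t<1/n$.

These bounds give the first claim. They also give $\mathbb E\int_0^\delta|G_n|^r\le C\delta^{1-r/2}$, and the same bound holds for $G$. On $[\delta,1]$ the function $q$ is $C^1$, so the joint convergence there follows from Donsker's theorem and the delta method for quantiles. Letting $\delta\to0$ completes the proof. ∎

The bound on $q'$, together with $|\psi(a)|\le C|a|$, also shows that $\psi\circ q\in L^p$.

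Next we differentiate the projection. Put $u:=q-\lambda\omega-\chi$. This function belongs to the polar cone $M^\circ$ and is orthogonal to $\chi$. Let
$$
\mathcal C:=\operatorname{cl}(M+\mathbf R\chi)\cap u^\perp,
$$
and let $A$ be the $L^2$ projection onto the cone $\mathcal C\cap\omega^\perp$.

**Lemma B.2 (Expansion of the Projection).** *The map $A$ has a Lipschitz extension to $L^r$, and*
$$
\sqrt n(\chi_n-\chi)=A(G_n)+o_P(1)\ \text{ in }L^r,\qquad n\|\chi_n-\chi\|_2^2=O_P(\log n).
$$
*The function $\eta$ is nondecreasing and $1$-Lipschitz. Under strict complementarity,*
$$
A(g)=\bar g-\frac{\langle g,\bar\omega\rangle}{\|\bar\omega\|_2^2}\,\bar\omega. \tag{B.1}
$$

*Proof.* **Step 1: the derivative of $\Pi$.** We use the following theorem of Mignot and Haraux [9, 15]. Let $N$ be the cone of nonpositive functions in the Hilbert space $\{U\in H^1(0,1)\mid U(0)=0\}$, with norm $\|U'\|_2$. If $U\in N$ and $X\in N^\circ$ are orthogonal, then the one-sided directional derivative at $U+X$ of the projection onto $N$ exists. It is the projection onto $\operatorname{cl}((N+\mathbf RU)\cap X^\perp)$.

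The cone $M^\circ=\{g\mid\int_0^tg\le0\text{ for all }t\}$ is mapped isometrically onto $N$ by integration. Since $u\perp\chi$, the derivative at $u+\chi$ of the projection onto $M^\circ$ is the projection onto $\operatorname{cl}((M^\circ\cap\chi^\perp)+\mathbf Ru)$. The polar of this last cone is $\mathcal C$. By Moreau's decomposition,
$$
\lim_{s\downarrow0}\frac{\Pi(q-\lambda\omega+sg)-\chi}{s}=P_{\mathcal C}(g)\qquad\text{for }g\in L^2. \tag{B.2}
$$

The map $\Pi$ is nonexpansive in the $L^r$ norm. Indeed, on step functions it agrees with $P_{\mathcal T}$, which is continuous and piecewise linear, and whose pieces $y\mapsto y_S$ are $\ell_r$ contractions. The general case follows by approximation. Thus the quotients in (B.2), and their limit $P_{\mathcal C}$, extend to nonexpansive maps of $L^r$. By density, (B.2) holds in $L^r$, uniformly for $g$ in compact subsets of $L^r$.

**Step 2: replacing $\omega_n$ by $\omega$.** Let $\mu\ge0$. The function $\Pi(q_n-\mu\omega)$ minimizes $\frac12\|g-q_n\|_2^2+\mu\langle g,\omega\rangle$ over $g\in M$. Averaging $g$ over each cell does not increase the first term. It does not increase the second term either, because $g$ and $\omega$ are both nonincreasing. The minimizer is therefore a step function, and it is unchanged when $\omega$ is replaced by its cell averages. By Assumption 3.1,
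$$
\|\Pi(q_n-\mu\omega_n)-\Pi(q_n-\mu\omega)\|_2=o(n^{-1/2})
$$
uniformly for bounded $\mu\ge0$. Since $G_n$ is tight in $L^r$, Step 1 gives
$$
\sqrt n\,\Big(\Pi\big(q_n-(\lambda+\ell/\sqrt n)\,\omega_n\big)-\chi\Big)=P_{\mathcal C}(G_n-\ell\omega)+o_P(1) \tag{B.3}
$$
in $L^r$, uniformly for bounded $\ell$.

**Step 3: the multiplier.** With probability tending to one, $\Omega_w(z)>n\varepsilon$. On this event, (2.1) gives $\chi_n=\Pi(q_n-\hat\lambda\omega_n)$, where $\hat\lambda$ is a zero of the nonincreasing function
$$
R_n(\mu):=\langle\Pi(q_n-\mu\omega_n),\omega_n\rangle-\varepsilon .
$$
For a step function of bounded $L^2$ norm, the inner products with $\omega_n$ and $\omega$ differ by $o(n^{-1/2})$. Since $\omega\in L^p$, equation (B.3) implies
$$
\sqrt n\,R_n(\lambda+\ell/\sqrt n)=\langle P_{\mathcal C}(G_n-\ell\omega),\omega\rangle+o_P(1),
$$
again uniformly for bounded $\ell$.

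The cone $\mathcal C$ contains the line $\mathbf R\chi$, so $P_{\mathcal C}$ is the sum of the projections onto $\mathbf R\chi$ and onto $\mathcal C\cap\chi^\perp$. Projections are monotone operators. Hence $\ell\mapsto\langle P_{\mathcal C}(g-\ell\omega),\omega\rangle$ decreases at rate at least $\varepsilon^2/\|\chi\|_2^2$, for $g\in L^2$ and then by density for $g\in L^r$. It has a unique zero $\ell(g)$, which is a Lipschitz function of $g\in L^r$. By monotonicity of $R_n$,
$$
\sqrt n(\hat\lambda-\lambda)=\ell(G_n)+o_P(1).
$$

For $g\in L^2$, the number $\ell(g)$ is a Lagrange multiplier for the constraint of orthogonality to $\omega$, so $A(g)=P_{\mathcal C}(g-\ell(g)\omega)$. This formula extends $A$ to $L^r$, and (B.3) gives the expansion of $\chi_n$. Nonexpansiveness in $L^2$ gives $\sqrt n\|\chi_n-\chi\|_2\le\|G_n\|_2+O_P(1)$, and the $L^2$ bound follows from Lemma B.1.

Both $\chi_n$ and $q_n-\chi_n$ lie in $M$ by Proposition 3.1, so $\chi$ and $q-\chi$ do as well. Thus $\eta(a)$ and $a-\eta(a)$ are nonnegative and nondecreasing for $a>0$. This proves the claim about $\eta$.

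**Step 4: strict complementarity.** Let $\mathcal L:=\{g\in L^2\mid g=\bar g\}$. To prove (B.1), it suffices to show that $\mathcal C=\mathcal L$.

If $\varphi$ is Lipschitz and $\varphi(0)=0$, then $\pm\varphi\circ\chi\in M+\mathbf R\chi$. Since $\langle u,\cdot\rangle\le0$ on this cone, $\varphi\circ\chi\perp u$. Such functions are dense in $\mathcal L$, so $\mathcal L\subseteq\mathcal C$. In particular $u\perp\mathcal L$. Thus $u$ vanishes almost everywhere off the plateaus. Also, $v$ vanishes at the left endpoint of every plateau, and at the right endpoint of every plateau on which $\chi>0$.

Conversely, let $g\in\mathcal C$. Then $g$ is nonincreasing on each plateau $I$, and nonnegative on $I$ if $\chi=0$ there. Let $\tau_I(s):=\inf I+|\{t\in I\mid g(t)>s\}|$. The layer cake formula gives
$$
0=\langle g,u\rangle=-\sum_I\int v(\tau_I(s))\,ds,
$$
where $s$ ranges over $\mathbf R$ if $\chi>0$ on $I$, and over $(0,\infty)$ otherwise. Since $v\ge0$, every integral vanishes. Strict complementarity now forces $g$ to be constant on each plateau and zero where $\chi=0$. Hence $g\in\mathcal L$. ∎

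The number of groups is not a continuous function of $q_n$, so the expansion in Lemma B.2 does not by itself determine its fluctuations. The next lemma supplies the missing part. Its proof uses a finite-dimensional form of the change of variables in [17]. For a Lipschitz map $h:\mathbf R^n\to\mathbf R^n$, let
$$
\delta(h):=\sum_i\psi(z_i)h_i(z)-\operatorname{div}h(z).
$$

**Lemma B.3 (Divergences of Small Fields).** *Let $h=h^{(n)}$ be maps with uniformly bounded Lipschitz constants such that $\|h(z)\|=o_P(\sqrt n)$. Then $\delta(h)=O_P(\sqrt n)$.*

*Suppose in addition that $\operatorname{tr}((\nabla h)^2)/n\to\sigma^2$ in probability. Let $Y_n$ be uniformly Lipschitz maps from $\mathbf R^n$ to a separable Banach space, with $Y_n(z)\Rightarrow Y$. Then*
$$
\big(Y_n(z),\ \delta(h)/\sqrt n\big)\Rightarrow(Y,\sigma\mathcal N),
$$
*where $\mathcal N$ is standard normal and independent of $Y$.*

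*Proof.* Compose $h$ with the projection onto the Euclidean ball of radius $\sqrt n$. This changes neither $h$ nor $\nabla h$ on the open set $\{\|h\|<\sqrt n\}$, whose probability tends to one. We may therefore assume that $\|h\|\le\sqrt n$.

Fix $s\in\mathbf R$. For large $n$, the map $T(z):=z+sh(z)/\sqrt n$ is a bi-Lipschitz bijection with $\det\nabla T>0$. Let
$$
W_n:=\det\nabla T(z)\,\exp\Big(\sum_i\big[V(z_i)-V(T(z)_i)\big]\Big).
$$
For every bounded Lipschitz $g$, a change of variables gives
$$
\mathbb E\big[W_n\,g(Y_n(T(z)))\big]=\mathbb E\,g(Y_n(z)). \tag{B.4}
$$
We expand the logarithm of the determinant and use the boundedness of $V''$ to obtain
$$
\log W_n=-\frac{s\,\delta(h)}{\sqrt n}-\frac{s^2}{2n}\operatorname{tr}\big((\nabla h)^2\big)+O\Big(\frac1{\sqrt n}+\frac{\|h\|^2}n\Big).
$$
The last two terms are bounded by a deterministic constant. Since $\mathbb EW_n=1$, it follows that $\limsup_n\mathbb Ee^{-s\delta(h)/\sqrt n}<\infty$ for every $s$. This proves the first claim, and it shows that these exponentials are uniformly integrable for large $n$.

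Finally, $\|T(z)-z\|\to0$ in probability, so $g(Y_n(T(z)))-g(Y_n(z))\to0$ in probability. Thus (B.4) yields
$$
\mathbb E\big[e^{-s\delta(h)/\sqrt n}g(Y_n(z))\big]\to e^{s^2\sigma^2/2}\,\mathbb Eg(Y)
$$
for all $s$ and $g$. This identifies the joint limit. ∎

*Proof of Theorem 3.3.* Let $\rho(z):=P_{n\varepsilon}(z)-\eta(z)$, where $\eta$ acts on each coordinate. This map is $2$-Lipschitz. By Lemmas B.1 and B.2,
$$
\|\rho(z)\|^2=n\|\chi_n-\eta\circ q_n\|_2^2=O_P(\log n).
$$
By (3.1), with probability tending to one,
$$
K(z,n\varepsilon)-1=\sum_i\eta'(z_i)+\sum_i\psi(z_i)\rho_i(z)-\delta(\rho). \tag{B.5}
$$

**The middle term.** The function $\psi$ is odd and Lipschitz, so
$$
\frac1{\sqrt n}\sum_i\psi(z_i)\rho_i(z)=\sqrt n\,\langle\psi\circ q,\ \chi_n-\eta\circ q_n\rangle+O_P\Big(\frac{\log n}{\sqrt n}\Big).
$$
The map $g\mapsto\eta\circ g$ is nonexpansive on $L^r$. Since $\eta$ is differentiable at $q(t)$ for almost every $t$, dominated convergence shows that its directional derivative at $q$ is multiplication by $\eta'\circ q$. Because the map is nonexpansive, the convergence is uniform on compact sets of directions. By Lemma B.2, the last display equals
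$$
\big\langle\psi\circ q,\ A(G_n)-(\eta'\circ q)\,G_n\big\rangle+o_P(1).
$$

**The last term.** We claim that $\sum_i\varphi(z_i)\,\partial_i\rho_i=o_P(n)$ for every bounded Borel function $\varphi$. Since $|\partial_i\rho_i|\le1$, approximation in $L^1(e^{-V})$ reduces the claim to smooth $\varphi$ with compact support.

For such $\varphi$, put $h_i(z):=\varphi(z_i)\rho_i(z)$. Both $P_{n\varepsilon}(z)_i$ and $\eta(z_i)$ lie between $0$ and $z_i$, so $|\rho_i|\le|z_i|$. Therefore
$$
\nabla h=\operatorname{diag}(\varphi(z_i))\,\nabla\rho+\operatorname{diag}(\varphi'(z_i)\rho_i)
$$
has uniformly bounded operator norm. Lemma B.3 and the Cauchy–Schwarz inequality give
$$
\sum_i\varphi(z_i)\,\partial_i\rho_i=\sum_i(\psi\varphi-\varphi')(z_i)\,\rho_i-\delta(h)=o_P(n),
$$
which proves the claim.

Since $\nabla P_{n\varepsilon}$ is a projector,
$$
\operatorname{tr}\big((\nabla\rho)^2\big)=\sum_i\eta'(z_i)\big(1-\eta'(z_i)\big)+\sum_i\big(1-2\eta'(z_i)\big)\,\partial_i\rho_i .
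$$
By the claim, $\operatorname{tr}((\nabla\rho)^2)/n\to\sigma^2:=\mathbb E[\eta'(Z)(1-\eta'(Z))]$ in probability.

**The joint limit.** Sorting is nonexpansive, so $z\mapsto G_n$ is $1$-Lipschitz from $\mathbf R^n$ to $L^r$. If $\varphi$ is bounded and Lipschitz, the pair in Lemma B.1 is therefore a uniformly Lipschitz function of $z$. Lemma B.3 then applies to this pair with $h=\rho$. The conclusion extends to $\varphi=\eta'$ by approximation, because replacing $\eta'$ by $\varphi$ changes the centered and normalized sum by a variable of variance $\operatorname{Var}((\eta'-\varphi)(Z))$.

It follows from (B.5) that $(K-n\kappa)/\sqrt n$ converges in distribution to
$$
\mathbb B(\eta')+\big\langle\psi\circ q,\ A(G)-(\eta'\circ q)\,G\big\rangle+\sigma\mathcal N, \tag{B.6}
$$
where $\mathcal N$ is standard normal and independent of $\mathbb B$.

Under strict complementarity, (B.1) shows that $\langle\psi\circ q,A(G)\rangle=\langle\xi\circ q,G\rangle$. For any $\varphi$ with $\varphi\circ q\in L^p$, the substitution $a=q(t)$ gives
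$$
\langle\varphi\circ q,G\rangle=\mathbb B\Big(\int_0^{\,\cdot}\varphi(a)\,da\Big).
$$
The exchange of $\mathbb B$ with the integral is justified because $\int_0^1|\varphi(q(t))|\,t^{-1/2}dt<\infty$. Taking $\varphi=\xi-\eta'\psi$, we see that (B.6) is centered normal with variance (3.5). ∎

## C An Example

Let $w=(3,2,1)$ and $z=(7,3,2)$. The construction in Proposition 3.1 runs as follows.

- From $S_3=\{1,2,3\}$ and $w^3=(3,2,1)$, we get $t_3=1$, $\pi_3=2$, and $x^2=(4,1,1)$.
- From $S_2=\{1,3\}$ and $w^2=(3,\frac32,\frac32)$, we get $t_2=\frac23$, $\pi_2=3$, and $x^1=(2,0,0)$.
- From $S_1=\{1\}$ and $w^1=(3,0,0)$, we get $t_1=\frac23$ and $\pi_1=1$.

The radii of the knots are $6$, $15$, and $29$. Thus the projection has one group for $0<\varepsilon\le6$, two groups for $6<\varepsilon\le15$, and three groups for $\varepsilon>15$.

Now let $z$ be uniform on the unit sphere of $\Omega_w$. Part 2 of Theorem 3.1 assigns the following probabilities to the six cones.

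| $\pi$ | $(1,2,3)$ | $(2,1,3)$ | $(1,3,2)$ | $(3,1,2)$ | $(2,3,1)$ | $(3,2,1)$ |
|---|---|---|---|---|---|---|
| Probability | $30/91$ | $9/91$ | $5/21$ | $5/42$ | $2/21$ | $5/42$ |

These probabilities depend on $w$. Within every cone, however, the projection onto the ball of radius $\varepsilon<1$ has one, two, or three groups with probabilities $(1-\varepsilon)^2$, $2\varepsilon(1-\varepsilon)$, and $\varepsilon^2$.
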